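# Optimal Unrolled Phase Retrieval with Bi-Lipschitz Decoding Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phaseless imaging with a deterministic forward map and a bi-Lipschitz decoding prior. Kazemi, Yonel and Yazici stated a local linear convergence theorem for Wirtinger Flow (WF) in the encoded space when a perturbation parameter satisfies $\delta_1<1$. We place an encoder in every layer and prove global convergence with error $q^L$ after $L$ layers whenever a single parameter $q$ is below one. Their hypotheses on the forward map and decoder provide an encoder with $q\le\delta_1/\sqrt2$. Both the threshold and the rate are optimal: identifiability can fail at $q=1$, and no architecture with black-box access to the two networks has a better dimension-independent rate. Without a prior, the admissible concentration constant rises from $0.184$ to the sharp value $1/2$. We also show that encoded-space WF can fail for decoders arbitrarily close to an isometry. For decoders with a local linearization property, we prove that it converges under a concentration bound alone, with the dependence on the distortion $\kappa$ reduced from $\kappa^8$ to $\kappa^2$.

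## I. Introduction

### A. Motivation and Prior Art

In phaseless imaging, an image must be recovered from the intensities of linear measurements. The acquisition geometry usually fixes the forward map, so guarantees for deterministic maps are needed.

One line of work starts from WF [2]. Yonel and Yazici [3] gave a deterministic theory requiring the spectral matrix to concentrate with constant $\delta<0.184$. McRae [4] gave deterministic conditions for a benign least-squares landscape. Neither work includes a decoder.

A second line uses learned priors. The phase retrieval guarantees in [5] rely on random-like network weights, and those in [6] on Gaussian measurements. For linear measurements, Raj, Li and Bresler [7] use an encoder–decoder pair as a projection. Traonmilin, Aujol and Guennec [8] bound the rate of such methods by a restricted isometry constant times a restricted Lipschitz constant, and ask whether this bound is tight.

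The closest work is that of Kazemi, Yonel and Yazici [1], who combine [3] with a bi-Lipschitz decoder. Their Theorem 1 needs an accurate initial code and a second condition coupling the decoder to the forward map. Its contraction factor for the squared error is at least $3/4$, even with ideal measurements. We know of no later improvement in this setting. Their subsequent work on spectral estimation with learned priors [9] leaves exact recovery open.

### B. Our Approach and its Advantages

Each of our layers takes a gradient step in the lifted domain, extracts a shrunken leading eigenvector, and encodes it. We obtain three results.

- Theorem 1 gives global recovery at rate $q$ for every $q<1$. It is stable under noise and encoder error.
- Theorem 2 shows that this threshold and rate are optimal. It also shows that the hypotheses placed on the forward map, decoder and initial code in [1] do not suffice for WF, or for any efficient method that only evaluates the decoder.
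- Theorem 3 gives a guarantee for the unchanged WF iteration. A property of the decoder alone replaces the coupling condition of [1].

Several ingredients come from earlier work. The lifted step is that of singular value projection [10], and the induction follows the pattern of [8]. Balan and Zou [11] used the nuclear-norm metric, Lipschitz extension and a shrunken eigenvector in phase retrieval. Liu and Barber [12] showed that shrinkage can improve iterative thresholding. Our lower bounds adapt the hidden-chain method of oracle complexity [13], [14] and the classical logarithmic spiral map. The proof of Theorem 3 verifies a form of the tangential cone condition [15].

### C. Notation and Organization of the Paper

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The *orbit* of $z$ is $\{e^{i\phi}z:\phi\in\mathbb R\}$. The smallest and largest distances from $x$ to this orbit are $\operatorname{dist}(x,z)$ and $\operatorname{dist}_+(x,z)$. Their squares are $\|x\|^2+\|z\|^2\mp2|x^Hz|$. Computing the two eigenvalues of $xx^H-zz^H$ gives

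$$D(x,z):=\|xx^H-zz^H\|_*=\operatorname{dist}(x,z)\operatorname{dist}_+(x,z).\tag{1}$$

Section II states the problem, Section III the network, and Section IV our sufficient condition. Section V contains the guarantees, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Statement

### A. The Phase Retrieval Problem

We observe $d_m=|a_m^H\rho^*|^2$ for $m=1,\dots,M$, and seek the orbit of $\rho^*\in\mathbb C^N\setminus\{0\}$. The lifted forward map is $\mathcal F(X)=(a_m^HXa_m)_m$. Define

$$Y=\tfrac1M\mathcal F^H(d),\qquad \mathcal A=\tfrac1M\mathcal F^H\mathcal F,\qquad \Delta(X)=\mathcal A(X)-X-\operatorname{tr}(X)I.\tag{2}$$

### B. WF with a Deep Decoding Prior

Let $\rho^*=\mathcal H(y^*)$. Throughout, a *decoder* is a map $\mathcal H:\mathbb C^{N_y}\to\mathbb C^N$ with $\mathcal H(0)=0$ and

$$\tilde\mu\|y-y'\|\le\|\mathcal H(y)-\mathcal H(y')\|\le\mu\|y-y'\|,\qquad \kappa:=\mu/\tilde\mu<\infty,\tag{3}$$

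such that $X(y):=\mathcal H(y)\mathcal H(y)^H$ depends only on $yy^H$. The last property is implicit in the lifted decoder of [1]. Following [1], we take the encoded domain to be all of $\mathbb C^{N_y}$. A continuous injection between circles is onto, so $\mathcal H$ maps orbits onto orbits.

The iteration in [1] is

$$y^{(l)}=y^{(l-1)}-\gamma_l\nabla\mathcal K(y^{(l-1)}),\qquad \mathcal K(y)=\tfrac1{2M}\|\mathcal F(X(y))-d\|^2,\tag{4}$$

where $\nabla$ is the Wirtinger gradient. Theorem 1 of [1] assumes the concentration bound

$$\|\Delta(X(y))\|\le\delta\|\mathcal H(y)\|^2\quad\text{for all }y.\tag{5}$$

It also assumes a coupling condition with a constant $\omega$. As shown there, the two imply

$$\|\Delta(X(y)-X(y'))\|\le\hat\delta\,\|yy^H-y'y'^H\|_F\quad\text{if }\operatorname{dist}(y,y')\le\epsilon_y\|y'\|,\tag{6}$$

where $\hat\delta=\omega\mu^2\delta$. For certain radii $\epsilon_y>0$ and $\epsilon_\rho\in[0,1)$, the theorem requires

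$$\delta_1:=\frac{\sqrt2\,\hat\delta\,(2+\epsilon_\rho)(2+\epsilon_y)}{\tilde\mu^2(1-\epsilon_\rho)(2-\epsilon_\rho)}<1.\tag{7}$$

It asserts that (4) converges linearly if $\operatorname{dist}(y^{(0)},y^*)\le\epsilon_y\|y^*\|$. The factor derived there for the squared error is at least $1-\kappa^{-8}/4$.

## III. Network Architecture

An *encoder* for $\mathcal H$ is a $\mu_{\mathcal G}$-Lipschitz map $\mathcal G:\mathbb C^N\to\mathbb C^{N_y}$ with $\mathcal G(\mathcal H(y))=y$ for all $y$. We do not require $\mathcal H\circ\mathcal G$ to be a nearest-point projection.

Kirszbraun's theorem [16] states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Applied to $\mathcal H^{-1}$, it shows that every decoder has an encoder with $\mu_{\mathcal G}=1/\tilde\mu$. This encoder does not depend on the forward map.

Start from $\rho^{(0)}=0$ and $y^{(0)}=\mathcal G(0)=0$. Layer $l$ has a parameter $s_l\in[0,1)$. With $X=X(y^{(l-1)})$, it forms

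$$S_l=Y-\Delta(X)=X+\operatorname{tr}(X)I+\tfrac1M\mathcal F^H(d-\mathcal F(X)).\tag{8}$$

Let $\lambda_l$ be the largest eigenvalue of $S_l$, and $u_l$ a corresponding unit eigenvector. The layer outputs

$$\rho^{(l)}=\sqrt{\beta(s_l)\lambda_l}\;u_l,\qquad y^{(l)}=\mathcal G(\rho^{(l)}),\qquad \beta(s):=\frac{2\sqrt{1-s^2}}{3+\sqrt{1-s^2}}.\tag{9}$$

Up to scaling, the first layer is the encoded spectral initialization of [1]. Each layer evaluates each network once and computes one eigenpair. Multiplication by $S_l$ costs $O(MN)$ operations.

## IV. Theoretical Foundations

**Condition 1.** For all $y,y'\in\mathbb C^{N_y}$,

$$\|\Delta(X(y)-X(y'))\|\le\nu D(y,y').$$

Although global, this condition follows from (6) with $\nu=\hat\delta$. Indeed, $\|\cdot\|_F\le\|\cdot\|_*$, and local bounds in the metric $D$ extend without loss.

**Lemma 1.** *Let $\Phi$ be a continuous map from $\mathbb C^{N_y}$ to a normed space, constant on orbits. Suppose that for each $y\ne0$ and $\nu'>\nu$, we have $\|\Phi(y')-\Phi(y)\|\le\nu'D(y,y')$ for all $y'$ near $y$. Then $\|\Phi(y')-\Phi(y)\|\le\nu D(y,y')$ for all $y,y'$.*

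The next lemma explains the choice of $\beta$. Its bound has no higher-order term, which allows us to reach the exact threshold.

**Lemma 2.** *Let $x\neq0$ and $0\le s<1$, and let $S$ be Hermitian with*

$$\big\|S-xx^H-\|x\|^2I\big\|\le\tfrac s2\|x\|^2.$$

*Then its leading eigenpair $(\lambda,u)$ satisfies $\lambda>0$ and $D\big(\sqrt{\beta(s)\lambda}\,u,\,x\big)\le s\|x\|^2$.*

*Proof.* Both lemmas are proved in Appendix A.

## V. Recovery Guarantees

### A. Main Results

**Theorem 1.** *Suppose Condition 1 holds, $\mathcal G$ is $\mu_{\mathcal G}$-Lipschitz, and*

$$q:=2\nu\mu_{\mathcal G}^2<1.$$

*(a) If $\mathcal G$ is an encoder and $s_l=q^l$, then for every $y^*$ and $l$ the iterates (8)–(9) satisfy*

$$\operatorname{dist}(\rho^{(l)},\rho^*)\le q^l\|\rho^*\|,\qquad \operatorname{dist}(y^{(l)},y^*)\le\mu_{\mathcal G}\,q^l\|\rho^*\|.$$

*(b) More generally, suppose $\|\mathcal G(\mathcal H(y))-y\|\le\tau\mu_{\mathcal G}\|\mathcal H(y)\|$ for all $y$, where $\tau\le1/2$. Let $d$ contain real additive noise $e$ with $\|\frac1M\mathcal F^H(e)\|\le\frac\sigma2\|\rho^*\|^2$. If $\xi:=\sigma+4q\tau<1-q$, set $s_0=1$ and $s_l=qs_{l-1}+\xi$. Then*

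$$\operatorname{dist}(\rho^{(l)},\rho^*)\le\Big(q^l+\frac{\xi}{1-q}\Big)\|\rho^*\|.$$

*Proof.* See Appendix B.

For the lower bounds, an algorithm knows $\mathcal F$, $d$ and all constants. It may use randomness and unlimited computation, but learns about the networks only through *calls*. A call returns a network's value at a chosen point and its one-sided derivative in a chosen direction. A *layer of width $Q$* consists of up to $Q$ adaptive calls to $\mathcal H$, followed by up to $Q$ adaptive calls to $\mathcal G$. Our layers have width one.

**Theorem 2.**

*(a) Threshold. For every $N\ge2$, there is a forward map for which $\mathcal H=\mathcal G=\mathrm{id}$ gives $\delta=\nu=1/2$, hence $q=1$, and two orthogonal unit vectors have the same data.*

*(b) Rate. For $0<\theta<q<1$ there is a constant $C$ with the following property. For all $L,Q\ge1$, there are $\mathcal F$, $d$ and a random triple $(\mathcal H,\mathcal G,y^*)$ satisfying the hypotheses of Theorem 1(a) with parameter $q$, with $\kappa\le C$ and $N_y\le CL\log(2LQ)$. Every algorithm with $L$ layers of width $Q$ returns, with probability at least $1/2$, an estimate with*

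$$\operatorname{dist}(\hat y,y^*)\ge\frac{\theta^L}{CL}\|y^*\|.$$

*(c) Decoder-only methods. Fix $\kappa>1$ and $t\in(0,1)$. There is an instance with $N_y=2$, $N=3$, $\Delta=0$, a decoder of distortion at most $\kappa$ that is smooth away from zero, and $\operatorname{dist}(y^{(0)},y^*)\le t\|y^*\|$, on which (4) satisfies*

$$\operatorname{dist}(y^{(l)},y^*)\ge\tfrac t2\|y^*\|$$

*for all $l$ and all step sizes. For every $Q$, there are random instances of the same kind with $N_y=O_{\kappa,t}(\log 2Q)$ and $N=N_y+1$ on which any algorithm given $y^{(0)}$ and $Q$ decoder calls has at least this error with probability at least $1/2$.*

*Proof.* See Appendices C and D.

A guarantee for (4) therefore needs a further property of the decoder. Let $\mathcal H'(y)$ denote its real-linear derivative.

**Theorem 3.** *Let the decoder be differentiable away from zero. Suppose that, for some $0<r\le1/(2\kappa)$ and all $y\ne0$,*

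$$\|\mathcal H(y+h)-\mathcal H(y)-\mathcal H'(y)h\|\le\tfrac{\tilde\mu}{100}\|h\|\quad\text{if }\|h\|\le r\|y\|.\tag{10}$$

*Suppose also that, with $\delta\le r/(5\kappa)$,*

$$|h^H\Delta(X(y))h|\le\delta\|\mathcal H(y)\|^2\|h\|^2\tag{11}$$

*for every $y$ and every linear combination $h$ of four points in the range of $\mathcal H$. If $\operatorname{dist}(y^{(0)},y^*)\le r\|y^*\|/(13\kappa)$ and $0<\gamma_l\le1/(5\mu^2\|\rho^*\|^2)$, then (4) satisfies*

$$\operatorname{dist}^2(y^{(l)},y^*)\le\Big(1-\tfrac18\gamma_l\tilde\mu^2\|\rho^*\|^2\Big)\operatorname{dist}^2(y^{(l-1)},y^*).$$

*Proof.* See Appendix E.

### B. Sketch of Proof for Theorem 1

The matrix $S_l$ differs from $\rho^*\rho^{*H}+\|\rho^*\|^2I$ by $\Delta(X(y^*)-X(y^{(l-1)}))$. We follow the error through one layer. By (1), encoding multiplies the $D$-error by at most $\mu_{\mathcal G}^2$. Condition 1 turns this into a spectral perturbation at a cost of $\nu$. Lemma 2 turns the perturbation back into a $D$-error at a cost of $2$. The product of these factors is $q$.

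### C. Key Outcomes

*a) Range of validity and rate.* Under (6) and (7), Lemma 1 and the Kirszbraun encoder give

$$q=2\hat\delta/\tilde\mu^2\le\delta_1/\sqrt2.$$

Theorem 1 thus covers every forward map and decoder admitted in Section II-B, with no initial code required. It allows $\hat\delta<\tilde\mu^2/2$, whereas (7) forces $\hat\delta<\tilde\mu^2/(2\sqrt2)$. Our bound on the squared error shrinks by $q^2\le\delta_1^2/2$ per layer. This factor is below $1/2$ under (7) and vanishes with $\hat\delta$.

*b) Recovery without a prior.* Take $\mathcal H=\mathcal G=\mathrm{id}$. Applying (5) to an eigendecomposition gives $\|\Delta(E)\|\le\delta\|E\|_*$ for Hermitian $E$, so $q=2\delta$. Our iteration recovers every signal under the concentration bound of [3] for all $\delta<1/2$. By Theorem 2(a), no method can do so at $\delta=1/2$.

*c) Status of the WF iteration.* In Theorem 2(c), $\Delta=0$. Hence (5) and the coupling condition hold for all positive $\delta$ and $\omega$, yet (4) does not converge to $y^*$. The argument in [1] infers a gradient inequality from quadratic growth of $\mathcal K$, and that implication fails here. Theorem 3 restores convergence under (10), with factor $1-1/(40\kappa^2)$ at the largest step size. It needs no coupling condition, and (11) is weaker than (5). By compactness, every positively homogeneous decoder that is $C^1$ away from zero satisfies (10) for some $r$.

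*d) Number of measurements.* The matrix $\mathcal A(X(y))$ has rank at most $M$, so (5) with $\delta<1$ forces $M\ge N$. Theorem 1(a) shares this restriction, because its hypotheses imply (5) with $\delta=q/2$. Theorem 3 does not. If the range of $\mathcal H$ lies in an $n$-dimensional subspace, the ideal map of Appendix C on that subspace satisfies (11) with $M$ depending only on $n$.

## VI. Conclusion

We determined the optimal threshold and rate for unrolled phaseless imaging with a bi-Lipschitz decoder and a Lipschitz encoder under Condition 1. A suitable encoder always exists, and Theorem 1(b) tolerates an approximate one. We have not shown that training finds such an encoder, or bounded the size of a network representing it.

## Appendix: Proof of the Theoretical Results

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* By phase invariance and continuity, we may assume $y^Hy'>0$. The Hermitian inner product is then real on the real span of $y$ and $y'$. Embed this span isometrically in $\mathbb C$, sending $y,y'$ to numbers $p,p'$ with arguments in $[0,\pi/2)$. For $t\in[0,1]$, let $y_t$ correspond to

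$$p_t=\sqrt{(1-t)p^2+tp'^2}.$$

These numbers are nonzero and have arguments in $[0,\pi/2)$. Thus $y_s^Hy_t>0$, and (1) gives

$$D(y_s,y_t)=|p_s-p_t|\,|p_s+p_t|=|s-t|\,D(y,y').$$

Fix $\nu'>\nu$ and take the largest $t$ with $\|\Phi(y_t)-\Phi(y)\|\le\nu'tD(y,y')$. If $t<1$, the local bound at $y_t$ extends this inequality beyond $t$. Hence $t=1$. Let $\nu'\downarrow\nu$. ∎

*Lemma 2.* Scale so that $\|x\|=1$. Put $Z=S-xx^H-I$, $b=2|u^Hx|^2-1$, and

$$f(t)=t^2-2bt+1.$$

By (1), $f(t)=D^2(\sqrt t\,u,x)$ for $t\ge0$. Since $\lambda\ge x^HSx\ge2-s/2$, the number $g=2\lambda-3$ is positive. Expanding $Zu=(\lambda-1)u-(x^Hu)x$ gives

$$f(g)=4\|Zu\|^2\le s^2.$$

Set $g_0=\sqrt{1-s^2}$. The last inequality gives $2bg\ge g^2+g_0^2\ge2gg_0$, so $b\ge g_0$. Therefore $f(g_0)\le1-g_0^2=s^2$. Finally,

$$\beta(s)\lambda=\frac{g_0}{3+g_0}\,g+\frac{3}{3+g_0}\,g_0$$

is a convex combination of $g$ and $g_0$. Convexity of $f$ gives $f(\beta(s)\lambda)\le s^2$. ∎

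### B. Proof of Theorem 1

We prove (b), and obtain (a) by taking $\sigma=\tau=0$. For any $\rho$ and any $y'$ in the orbit of $y^*$,

$$\|\mathcal G(\rho)-y'\|\le\mu_{\mathcal G}\big(\|\rho-\mathcal H(y')\|+\tau\|\rho^*\|\big).$$

As $y'$ traverses this orbit, $\mathcal H(y')$ traverses the orbit of $\rho^*$. Hence

$$\operatorname{dist}(\mathcal G(\rho),y^*)\le\mu_{\mathcal G}\big(\operatorname{dist}(\rho,\rho^*)+\tau\|\rho^*\|\big),\tag{12}$$

and the same holds with $\operatorname{dist}_+$ on both sides.

Since $\xi<1-q$, we have $s_l<1$ for $l\ge1$. We show by induction that

$$D(\rho^{(l)},\rho^*)\le s_l\|\rho^*\|^2.\tag{13}$$

This holds with equality at $l=0$. Assume it at $l-1$. Taking traces gives $\|\rho^{(l-1)}\|^2\le2\|\rho^*\|^2$, so

$$\operatorname{dist}(\rho^{(l-1)},\rho^*)+\operatorname{dist}_+(\rho^{(l-1)},\rho^*)\le2\sqrt3\,\|\rho^*\|.$$

Multiply the two versions of (12) and use $2\sqrt3\,\tau+\tau^2\le4\tau$. This gives

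$$D(y^{(l-1)},y^*)\le\mu_{\mathcal G}^2(s_{l-1}+4\tau)\|\rho^*\|^2.$$

By (2) and (8),

$$S_l-\rho^*\rho^{*H}-\|\rho^*\|^2I=\Delta\big(X(y^*)-X(y^{(l-1)})\big)+\tfrac1M\mathcal F^H(e).$$

By Condition 1, this matrix has norm at most

$$\tfrac12\big(q(s_{l-1}+4\tau)+\sigma\big)\|\rho^*\|^2=\tfrac12s_l\|\rho^*\|^2.$$

Lemma 2 now proves (13) at $l$.

Since $\operatorname{dist}_+(\rho^{(l)},\rho^*)\ge\|\rho^*\|$ and $s_l\le q^l+\xi/(1-q)$, the image bounds follow from (1). The bound on the code follows from (12). ∎

### C. Proof of Theorem 2(a) and (c)

We specify a forward map by a random vector $a$ with finitely many equally likely outcomes, listed with multiplicity as $a_1,\dots,a_M$. Then $\mathcal A(xx^H)=\mathbb E\,|a^Hx|^2aa^H$.

Call $a$ *ideal* if its entries are independent copies of $R\zeta$, where $R$ and $\zeta$ are independent and uniform on $\{0,\sqrt2\}$ and $\{\pm1,\pm i\}$. An entry and its square have mean zero, and its second and fourth absolute moments are $1$ and $2$. Expanding the expectation gives $\Delta=0$.

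A *sign vector* is a uniform element $u$ of $\{\pm n^{-1/2}\}^n$. For $\eta\in(0,1)$, say that $w\in\mathbb C^n$ *misses* $u$ if $w=0$ or $|u^Hw|<\frac\eta2\|w\|$. If $w$ is independent of $u$, Hoeffding's inequality for the real and imaginary parts gives

$$\Pr(w\text{ does not miss }u)\le4e^{-n\eta^2/8}.\tag{14}$$

*Part (a).* We use the classical conjugation ambiguity of real sampling vectors. Take independent entries uniform on the list $(0,0,0,0,\sqrt3,-\sqrt3)$, multiplied by $(3/4)^{1/4}$. Then $\mathcal A(X)=\frac34(\operatorname{tr}(X)I+X+X^T)$. For unit vectors $x,h$,

$$h^H\Delta(xx^H)h=\tfrac34|h^Tx|^2-\tfrac14\big(1+|h^Hx|^2\big)\in[-\tfrac12,\tfrac12].$$

So (5) and Condition 1 hold with $\delta=\nu=1/2$. The orthogonal vectors $(1,\pm i,0,\dots,0)/\sqrt2$ have the same data.

*Part (c).* Regard $\mathbb C^{N_y}=\mathbb Ce_0\oplus\mathbb C^n$ as a subspace of $\mathbb C^N=\mathbb C^{N_y}\oplus\mathbb Ce_*$, where $e_0,e_*$ are unit coordinate vectors. Use an ideal forward map and a sign vector $u\in\mathbb C^n$. Let $W=e_*u^H-ue_*^H$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}(u,e_*)$.

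Put $\varepsilon=\sqrt\kappa-1$. Since $\int_0^1ds/s$ diverges, there are $\eta\in(0,t/2)$ and a smooth function $\chi$ with

$$\chi=0\text{ on }[0,\eta],\qquad\chi=\pi/2\text{ on }[t/2,1],\qquad|s\chi'(s)|\le\varepsilon.$$

Define $\psi(x)=\chi(\|\Pi x\|/\|x\|)$ and $\Psi_\pm(x)=e^{\pm\psi(x)W}x$, with $\Psi_\pm(0)=0$. These maps commute with multiplication by complex scalars. They preserve $\|x\|$ and $\|\Pi x\|$, so they are mutual inverses.

The gradient of $\|\Pi x\|/\|x\|$ has norm at most $1/\|x\|$, and $\|Wx\|=\|\Pi x\|$. Hence both maps have derivative of norm at most $1+\varepsilon$. The restriction $\mathcal H$ of $\Psi_+$ to $\mathbb C^{N_y}$ is therefore a decoder of distortion at most $\kappa$.

Take $y^*=e_0+tu$ and $y^{(0)}=e_0$. Then $\rho^*=e_0+te_*$, so the data do not depend on $u$.

Near any $\alpha e_0\ne0$, the decoder is the inclusion. Thus $\nabla\mathcal K(\alpha e_0)$ is the projection onto $\mathbb C^{N_y}$ of $\alpha(E+\operatorname{tr}(E)I)e_0$, where $E=|\alpha|^2e_0e_0^H-\rho^*\rho^{*H}$. This projection is a multiple of $e_0$. Also $\nabla\mathcal K(0)=0$. The iterates (4) therefore stay in $\mathbb Ce_0$, at distance at least $t\ge\frac t2\|y^*\|$ from the orbit of $y^*$. Taking $n=1$ proves the first claim.

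For the second claim, run the algorithm with the inclusion in place of $\mathcal H$. Its $Q$ points, $Q$ directions and output are independent of $u$. By (14), for a suitable $n=O(\eta^{-2}\log2Q)$, all their $\mathbb C^n$-components miss $u$ with probability at least $1/2$. On this event the true decoder gives the same answers, and

$$\operatorname{dist}(\hat y,y^*)\ge\tfrac{\sqrt3}2t\ge\tfrac t2\|y^*\|.\qquad∎$$

### D. Proof of Theorem 2(b)

Choose $\eta\in(0,1)$ with $\theta(1+15\eta)(1+5\eta)^2\le q$. Set

$$J=L+1,\qquad r=\eta/J,\qquad b=(1-\theta)r,\qquad n=\lceil8\eta^{-2}\log(56LQJ)\rceil.$$

Let $u_j,f_j,v_j$, for $1\le j\le J$, be independent sign vectors. The construction lets each layer uncover only one further $u_j$.

*1) The networks.* For a unit vector $u$, obtain $\ell_u(w)$ from $u^Hw$ by reducing its modulus by $\eta\|w-uu^Hw\|$, stopping at zero. This function is $(1+\eta)$-Lipschitz and commutes with complex scalars. It satisfies $\ell_u(u)=1$, and it vanishes near every nonzero $w$ that misses $u$.

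Write codes as $y=(y_0;y_j)$ and images as $x=(x_0;p_j;p_j';z_j)$. Here $y_0,x_0$ are scalars, $j$ runs from $1$ to $J$, and every other block lies in $\mathbb C^n$.

Let $(c_1,\dots,c_J)$ be the projection of $(\ell_{u_j}(y_j))_j$ onto the ball of radius $r|y_0|$ in $\mathbb C^J$. It is a $(1+2\eta)$-Lipschitz function of $y$. With $c_0=by_0$, define

$$\mathcal H(y)=\Big(y_0;\ \frac{y_j-c_ju_j}{\eta};\ \frac{c_j-\theta c_{j-1}}{\eta}f_j;\ \theta c_jv_j\Big).$$

With $w_0=\theta bx_0$ and $w_j=\ell_{v_j}(z_j)$, define

$$\mathcal G(x)=\Big(x_0;\ \eta p_j+\big(\eta\,\ell_{f_j}(p_j')+w_{j-1}\big)u_j\Big).$$

Substitution gives $\mathcal G\circ\mathcal H=\mathrm{id}$. The first coordinate and the terms $w_j$ with $j\ge1$ together form a $(1+\eta)$-Lipschitz map. The remaining terms add at most $4\eta$, so we may take $\mu_{\mathcal G}=1+5\eta$.

The map $\mathcal H$ is $O(1/\eta)$-Lipschitz and commutes with complex scalars. It is therefore a decoder with $\kappa=O(1/\eta)$. Both networks are Lipschitz and semialgebraic, so their one-sided directional derivatives exist.

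*2) The forward map.* Let $a=(R\zeta;\,a';\,i\zeta g)$. Here $R,\zeta$ are as in Appendix C, $a'$ is ideal on the $(p,p')$-coordinates, and $g$ is uniform on the signed coordinate vectors of length $\sqrt{nJ}$ in $\mathbb R^{nJ}$. All four are independent.

The independent vectors $a'$ and $a''=\zeta(R,ig)$ each have mean zero, identity covariance and zero pseudo-covariance. Since $a'$ is ideal, expansion shows that $\Delta(xx^H)$ is supported on the $(x_0,z)$-coordinates and equals there the perturbation for $a''$ alone. We have

$$|a''^H(x_0,z)|^2=R^2|x_0|^2+2R\,g^T\operatorname{Im}(\bar x_0z)+|g^Tz|^2.\tag{15}$$

Multiplying by $a''a''^H$ and averaging shows that this perturbation is

$$\begin{pmatrix}0&-(x_0\bar z)^H\\-x_0\bar z&\Gamma(z)\end{pmatrix},\qquad\Gamma(z)=nJ\operatorname{diag}(|z|^2)-zz^H-\|z\|^2I,$$

where $|z|^2$ is taken entrywise.

*3) Condition 1.* Let $z,z'$ be the last components of $\mathcal H(y),\mathcal H(y')$, and put $m=\max(\|y\|,\|y'\|)$. Then

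$$\|z\|,\|z'\|\le\theta rm,\qquad\|z-z'\|\le\theta(1+2\eta)\|y-y'\|.$$

The off-diagonal blocks therefore differ by at most $\theta(1+3\eta)m\|y-y'\|$. On block $j$, the matrix $nJ\operatorname{diag}(|z|^2)$ equals $J\|z_j\|^2I$. Hence

$$\|\Gamma(z)-\Gamma(z')\|\le(J+2)(\|z\|+\|z'\|)\|z-z'\|\le12\eta\theta m\|y-y'\|.$$

Adding these bounds and optimizing the phase gives

$$\|\Delta(X(y)-X(y'))\|\le\theta(1+15\eta)\,m\operatorname{dist}(y,y').$$

As $y'\to y\ne0$, the ratio $m/\operatorname{dist}_+(y,y')$ tends to $1/2$. Lemma 1 gives Condition 1 with $\nu=\theta(1+15\eta)/2$. Thus $2\nu\mu_{\mathcal G}^2\le q$, and we may increase $\nu$ to obtain equality.

*4) The unknown.* Take $y^*=(1;b\theta^ju_j)$. Since $\sum_jb\theta^j\le r$, we have $c_j=b\theta^j$, and

$$\rho^*=(1;\,0;\,0;\,b\theta^{j+1}v_j).$$

By (15), the measurement is $R^2+Jb^2\theta^{2j+2}$ when $g$ is supported in block $j$. The data are thus independent of all the sign vectors.

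*5) Information gained by the algorithm.* Consider a modified run. In layer $l$, replace $\ell_{u_j}$ and $\ell_{v_j}$ by zero for $j\ge l$, and replace $\ell_{f_j}$ by zero for $j>l$.

In this run, the decoder in layer $l$ depends only on $u_j,v_j$ for $j<l$ and on $f_j$ for $j\le l$. The encoder depends only on these vectors and $u_l$. Consequently:

- the decoder calls in layer $l$ are independent of $u_j$ for $j\ge l$;
- the encoder calls in layer $l$ are independent of $v_j$ for $j\ge l$ and of $f_j$ for $j>l$;
- the output is independent of $u_J$.

For each call and each suppressed function, require the relevant blocks of the point and direction to miss the corresponding sign vector. Also require $\hat y_J$ to miss $u_J$. There are at most $7LQJ$ requirements. By (14) and the choice of $n$, they all hold with probability at least $1/2$.

On that event, every suppressed function vanishes on an initial segment of each queried ray. By induction over the calls, the true and modified runs coincide. Since $\hat y_J$ misses $u_J$ and $\|y^*\|\le\sqrt2$,

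$$\operatorname{dist}(\hat y,y^*)\ge\tfrac{\sqrt3}{2}\,b\,\theta^J\ge\frac{(1-\theta)\eta\,\theta^{L+1}}{2(L+1)}\|y^*\|.\qquad∎$$

### E. Proof of Theorem 3

For Hermitian matrices, write $\langle E,E'\rangle_{\mathcal A}=\operatorname{tr}(\mathcal A(E)E')$ and $|E|_{\mathcal A}=M^{-1/2}\|\mathcal F(E)\|$. Put $B(x,h)=xh^H+hx^H$, which is symmetric and real-bilinear.

*1) Two consequences of (11).* Let $x$ be in the range of $\mathcal H$, and let $h$ be a limit of linear combinations of four points in that range. Since $\delta\le1/10$,

$$|B(x,h)|_{\mathcal A}\le2\big(h^H\mathcal A(xx^H)h\big)^{1/2}\le3\|x\|\|h\|.\tag{16}$$

Every second argument to which we apply (16) has this form, because derivatives are limits of secants.

For $x,x'$ in the range, the eigenvectors of $E=xx^H-x'x'^H$ with nonzero eigenvalues lie in $\operatorname{span}(x,x')$. Applying (11) to them and using $\|E\|_F^2\ge\frac12\|E\|_*^2$ gives

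$$|E|_{\mathcal A}^2\ge\tfrac12D^2(x,x')-\delta\big(\|x\|^2+\|x'\|^2\big)D(x,x').\tag{17}$$

*2) Setup.* Let $y$ be the current iterate, with $0<t:=\operatorname{dist}(y,y^*)\le r\|y^*\|/(13\kappa)$. The case $t=0$ is trivial. Choose the phase of $y^*$ so that $\|y-y^*\|=t$, and let $\rho^*=\mathcal H(y^*)$. Put

$$v=\frac{y-y^*}{t},\qquad R=r\|y\|,\qquad x=\mathcal H(y),\qquad k=\mathcal H'(y)v,\qquad e=x-\rho^*,\qquad\varepsilon=\frac{\tilde\mu}{100}.$$

Then $y^Hv$ is real, $t\le R/(12\kappa)$, and $\|e\|\le\mu t\le\|\rho^*\|/26$.

Let $x_\pm=\mathcal H(y\pm Rv)$, $m=(x_++x_-)/2$ and $w=x_+-x_-$. By (3) and (10),

$$\|x_\pm\|\le\tfrac32\|x\|,\qquad\|m-x\|\le\varepsilon R\le\tfrac{\|x\|}{200},\qquad\|w-2Rk\|\le2\varepsilon R,\qquad\|e-tk\|\le\varepsilon t.$$

*3) A long secant controls the tangent.* Put $\Sigma^2=\|x_+\|^2+\|x_-\|^2$. Since $\Sigma\ge\sqrt2\|m\|$, we have $1.4\|x\|\le\Sigma\le2.2\|x\|$.

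The inner product of $y+Rv$ and $y-Rv$ is positive, so their orbits are at distance $2R$. Because $\mathcal H$ maps orbits onto orbits, (1) and (3) give $D(x_+,x_-)\ge2\tilde\mu R\Sigma$. The bound on $\delta$ gives $\delta\Sigma\le\tilde\mu R/2$, so $\delta\Sigma^2\le D(x_+,x_-)/4$. As $B(m,w)=x_+x_+^H-x_-x_-^H$, inequality (17) yields

$$|B(m,w)|_{\mathcal A}\ge\tfrac12D(x_+,x_-)\ge1.4\,\tilde\mu R\|x\|.$$

By (16), $|B(w,h)|_{\mathcal A}\le9\|x\|\|h\|$. Now use

$$2R\,B(x,k)=B(m,w)-B(w,m-x)-B(x,w-2Rk).$$

The last two terms have total seminorm at most $15\varepsilon R\|x\|$. Thus $P:=tB(x,k)$ satisfies

$$|P|_{\mathcal A}\ge\tfrac58\,\tilde\mu t\|x\|.\tag{18}$$

*4) Linearization error.* For $E=X(y)-X(y^*)=B(x,e)-\frac12B(e,e)$, we have

$$E-P=B(x,e-tk)-\frac{t}{4R}B(w,e)-\frac12B\Big(e,\,e-\frac{t}{2R}w\Big).$$

Here $\|e-\frac t{2R}w\|\le2\varepsilon t$. Also, (16) gives $|B(e,h)|_{\mathcal A}\le3(\|x\|+\|\rho^*\|)\|h\|\le6.2\|x\|\|h\|$. Therefore

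$$|E-P|_{\mathcal A}\le\Big(9.2\,\varepsilon+\frac{9\mu t}{4R}\Big)t\|x\|\le0.28\,\tilde\mu t\|x\|\le\tfrac12|P|_{\mathcal A}.$$

Squaring gives $\langle E,P\rangle_{\mathcal A}\ge\frac12|E|_{\mathcal A}^2+\frac38|P|_{\mathcal A}^2$.

*5) Contraction.* Differentiating $\mathcal K=\frac12|E|_{\mathcal A}^2$ gives

$$2\operatorname{Re}\langle\nabla\mathcal K(y),h\rangle=\langle E,B(x,\mathcal H'(y)h)\rangle_{\mathcal A}.$$

By (16), $\|\nabla\mathcal K(y)\|\le\frac32\mu\|x\|\,|E|_{\mathcal A}$. Taking $h=tv$, we obtain

$$\|y-\gamma_l\nabla\mathcal K(y)-y^*\|^2\le t^2-\tfrac38\gamma_l|P|_{\mathcal A}^2-\gamma_l\Big(\tfrac12-\tfrac94\gamma_l\mu^2\|x\|^2\Big)|E|_{\mathcal A}^2.$$

Since $\frac{25}{26}\le\|x\|/\|\rho^*\|\le\frac{27}{26}$, the last bracket is nonnegative. By (18), $\frac38|P|_{\mathcal A}^2\ge\frac18\tilde\mu^2\|\rho^*\|^2t^2$. This proves the contraction. The next iterate stays in the initial neighborhood, so induction completes the proof. ∎
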